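# Shrinking Can Square the Complexity of Dual Coordinate Descent for Linear SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual coordinate descent for linear Support Vector Machines (SVM) is normally run with shrinking, which temporarily drops variables that appear to be fixed at a bound. This paper studies the worst-case cost of that heuristic in exact arithmetic. For every sufficiently large penalty $C$ and sufficiently small tolerance $\epsilon$, we construct at most $C\log(1/\epsilon)$ instances of norm at most one on which the method, started at zero, needs $\Omega(C^2\log^2(1/\epsilon))$ passes. The bound holds for L1- and L2-loss and for every choice of update orders, and each of these passes visits more than half of the instances. For L2-loss with random permutations, we prove a matching upper bound when $C\le1/\epsilon\le e^C$ and there are at most $\epsilon^{-2}$ instances of norm at most one. In that range, the method without shrinking needs only $O(C\log(1/\epsilon))$ expected passes.

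## 1. Introduction

Let $x_1,\dots,x_l\in R^n$ be training instances with labels $y_i\in\{-1,+1\}$, and let $C>0$ be the penalty parameter. A linear SVM is often trained through the dual problem

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^T\bar Q\alpha-e^T\alpha\qquad\text{subject to}\quad 0\le\alpha_i\le U,\ \forall i. \tag{1}$$

Here $e$ is the vector of ones. With $Q_{ij}=y_iy_jx_i^Tx_j$, the hinge loss (L1-SVM) gives $\bar Q=Q$ and $U=C$. The squared hinge loss (L2-SVM) gives $\bar Q=Q+I/(2C)$ and $U=\infty$. A feasible $\alpha$ is $\epsilon$-accurate if $f(\alpha)\le f^*+\epsilon$, where $f^*$ is the optimal value.

Hsieh et al. (2008) solve (1) by passes of exact one-variable updates, and they prove linear convergence. Their implementation, which is used in LIBLINEAR (Fan et al., 2008), permutes the variables at random in each pass. It also applies shrinking (Joachims, 1998). A variable that sits at a bound with a large gradient is removed. When the remaining problem is solved to tolerance $\epsilon$, all variables are brought back.

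Later work has made the convergence rate explicit for cyclic orders (Wang & Lin, 2014; Gladin & Ibodova, 2026) and for independent sampling (Shalev-Shwartz & Zhang, 2013). For L2-SVM with $\|x_i\|\le1$ and $C\ge1$, independent sampling needs the work of $O(C\log(Cl/\epsilon))$ passes. None of these analyses includes shrinking. Glasmachers and Dogan (2013) point out that wrong removals can be expensive, but we know of no earlier bound on how expensive they can be for this method.

In this paper, we show that *shrinking can raise the number of passes from order $C\log(1/\epsilon)$ to its square*. On our data, the variables are brought back $\Omega(C\log(1/\epsilon))$ times. Each time, the method again selects a wrong sub-problem and spends $\Omega(C\log(1/\epsilon))$ passes on it. No ordering of the updates avoids this. For L2-SVM with random permutations, we also show that the square is the exact worst case in the parameter range of Corollary 1.

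Section 2 gives the algorithm and the main results. Section 3 constructs the data. Section 4 treats variants of the heuristic and a remedy. Section 5 relates the results to other work, and Section 6 concludes. Proofs are in the appendices.

## 2. Dual Coordinate Descent with Shrinking

The projected gradient $\nabla_i^Pf$ equals $\min(\nabla_if,0)$ if $\alpha_i=0$, equals $\max(\nabla_if,0)$ if $\alpha_i=U$, and equals $\nabla_if$ otherwise. Algorithm 1 is the procedure of Hsieh et al. (2008, Sections 3.1 and 3.2).

---

**Algorithm 1** Dual coordinate descent with shrinking

Set $\alpha=0$, $A=\{1,\dots,l\}$, $\bar M=\infty$, $\bar m=-\infty$. Repeat:

1. (*Pass.*) Visit the indices $i\in A$ in some order, and compute $G=\nabla_if(\alpha)$ at each visit.
   - If $\alpha_i=0$ and $G>\bar M$, or $\alpha_i=U$ and $G<\bar m$, remove $i$ from $A$.
   - Otherwise, record $\nabla_i^Pf(\alpha)$ and set $\alpha_i\leftarrow\min(\max(\alpha_i-G/\bar Q_{ii},0),U)$.
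2. Let $M$ and $m$ be the largest and smallest values recorded in this pass (zero if there are none).
3. (*Test.*) If $M-m<\epsilon$, stop when $|A|=l$. When $|A|<l$, *restart* by resetting $A,\bar M,\bar m$ to their initial values.
4. If the test fails, set $\bar M=M$ when $M>0$ and $\bar M=\infty$ otherwise. Set $\bar m=m$ when $m<0$ and $\bar m=-\infty$ otherwise.

---

The restarts divide a run into *phases*, numbered from zero. We assume exact arithmetic and no cap on the number of passes. Our main result is the following lower bound.

**Theorem 1** *There are absolute constants $c,C_0,\epsilon_0>0$ with the following property. Let $C\ge C_0$ and $0<\epsilon\le\epsilon_0$. For each of L1-SVM and L2-SVM, there is a data set with*

$$l\le C\log(1/\epsilon),\qquad \|x_i\|\le1,\qquad \bar Q\succeq I/(2C)$$

*on which, for every choice of orders, Algorithm 1 neither stops nor reaches an $\epsilon$-accurate solution in its first $cC^2\log^2(1/\epsilon)$ passes. Each of these passes visits more than $l/2$ indices.*

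The orders may be cyclic, random, or chosen with full knowledge of the data. For random orders we have an upper bound as well.

**Theorem 2** *Assume $C\ge1$, $0<\epsilon\le1/2$, $\bar Q\succeq I/(2C)$ and $\bar Q_{ii}\le2$ for all $i$. Let each pass use a fresh uniformly random order, and put*

$$\Lambda=(C+\log l)\log(Cl/\epsilon).$$

1. *Without shrinking, the method stops after $O(\Lambda)$ expected passes. If the test is omitted, it reaches an $\epsilon$-accurate solution after $O(\Lambda)$ expected passes.*
2. *Algorithm 1 stops after $O(\Lambda^2)$ expected passes.*

The assumptions on $\bar Q$ hold for every L2-SVM with $\|x_i\|\le1$ and $C\ge1$. They also hold for both data sets of Theorem 1. At a fixed tolerance $\epsilon\le\epsilon_0$, shrinking therefore raises the expected number of passes on those data from $O(C\log C)$ to $\Omega(C^2)$. In the following range, the two theorems match up to constants.

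**Corollary 1** *Let $C_0\le C\le1/\epsilon\le e^C$ and $\epsilon\le\epsilon_0$. Consider L2-SVM with $\|x_i\|\le1$, $l\le\epsilon^{-2}$, and uniformly random orders. The worst-case expected number of passes is $\Theta(C^2\log^2(1/\epsilon))$ with shrinking and $O(C\log(1/\epsilon))$ without it.*

## 3. A Worst-case Data Set

### 3.1. The Idea

At each restart, $N=\Theta(C)$ variables $a_t,\dots,a_{t+N-1}$ are zero and have negative gradients. Each $a_j$ is tied to a pair $(p_j,q_j)$ that coordinate updates can move only slowly. Without shrinking, these variables could all advance together.

We add a fast variable $k_t$, called a *kicker*. Its first update gives positive gradients to all of these variables except $a_t$. The pairs absorb this effect only after many passes, and by then the variables have been removed. Thus $a_t$ is the only one of them that the phase optimizes. As $a_t$ grows, it switches $k_t$ off and prepares $k_{t+1}$ and $a_{t+N}$. The next phase repeats the pattern on a scale that is smaller only by a factor $1-\Theta(1/C)$.

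### 3.2. The Objective Function

Let $\eta=1/20$ and $\gamma=200$, and let $\delta>0$ be a sufficiently small absolute constant. In Sections 3.2 and 3.3 and Appendix A, constants hidden in $O(\cdot)$ are absolute and do not depend on $\delta$. Put $C_0=120/\delta^3$, $\epsilon_0=\delta^{16}$, and

$$N=\Big\lfloor\frac{\delta^3C}{4}\Big\rfloor,\quad S=\frac N\delta,\quad K=\frac S\delta,\quad J=N\Big\lfloor\frac{\log(1/\epsilon)}{24}\Big\rfloor,\quad s_j=\delta^220^{-j/N},\quad \zeta=\sqrt\epsilon .$$

Since $\log20<3$, we have

$$N\ge30,\quad J\ge2N,\quad s_{j-1}\le1.11s_j,\quad s_J\ge\epsilon^{1/4},\quad \zeta\le\delta^4s_J. \tag{2}$$

Define $p^\circ,q^\circ$ by

$$B\begin{pmatrix}p^\circ\\q^\circ\end{pmatrix}=\begin{pmatrix}1\\1\end{pmatrix},\qquad B=\begin{pmatrix}K+S+1&-K\\-K&K+1\end{pmatrix}. \tag{3}$$

The entries of $B^{-1}$ are positive, and adding the two equations gives $(S+1)p^\circ+q^\circ=2$. Hence $0<p^\circ\le2/S$ and $0<q^\circ\le p^\circ+1/K\le3/S$. It follows that $\sigma=Sp^\circ$ lies in $[1.9,2]$. Put $d=1+\sigma$.

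Next we fix the values of $a$ at which the phases will end. Quantities indexed outside their stated range are zero. For $1\le r\le J$, let $\nu^r\in R^J$ be supported on $\{j\le r: j\equiv r \bmod N\}$. It has $\nu^r_r=1$ and satisfies

$$d\,\nu^r_j=\tfrac14(\nu^r_{j-N}+\nu^r_{j+N})$$

at the other indices of this set. By diagonal dominance and the maximum principle, $\nu^r$ is unique and $0\le\nu^r_j\le1$. Define

$$a^t=\sum_{r=1}^ts_r\nu^r,\qquad c_j=\tfrac14a^j_{j-N}-ds_j,\qquad b_1=-\eta s_0,\qquad b_j=\eta s_{j-1}\ \ (j\ge2).$$

Then $a_t^t=s_t$, and $s_j\le a^t_j\le1.1s_j$ for $j\le t$. Also $a^t_j=0$ for $j>t$, and $b_j,c_j=O(\delta^2)$.

The variables are $a_j,p_j,q_j$ for $1\le j\le J$, the kickers $k_j$ for $1\le j\le J-N$, and two more variables $u_1,u_2$. Each $v$ among the $a_j$ and $k_j$ also has a companion variable $\hat v$. We set

$$h_{a_j}=1+\sigma+c_j,\qquad h_{k_j}=1+\gamma\delta\sigma+b_j,\qquad \omega_v=\delta h_v^2,$$

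so that $1/2\le h_v\le4$. With the abbreviations

$$T_j=S(a_j-p_j)+\gamma\sum_{i=j-N}^{j-1}k_i,\qquad R_j=K(p_j-q_j),\qquad \kappa=\sum_jk_j,$$

the objective function is

$$\begin{aligned}F={}&\sum_{j=1}^J\Big[\frac{R_j^2}{2K}+\frac{T_j^2}{2S}+\frac{a_j^2+p_j^2+q_j^2+k_j^2}{2}-\frac{a_ja_{j+N}}4+\eta k_j(3a_j-2a_{j-1})+c_ja_j+b_jk_j\Big]\\&+\frac{\kappa^2}2+\sum_v\frac{\omega_v}2(v-\hat v)^2+\frac{u_1^2+u_2^2}{2}+\epsilon u_1u_2-u_1-u_2 .\end{aligned}$$

Writing $G(\cdot)$ for a partial derivative of $F$, we have

$$\begin{aligned}G(a_j)&=T_j+a_j-\tfrac14(a_{j-N}+a_{j+N})+\eta(3k_j-2k_{j+1})+c_j+\omega_{a_j}(a_j-\hat a_j),\\G(k_j)&=k_j+\kappa+\frac\gamma S\sum_{i=j+1}^{j+N}T_i+\eta(3a_j-2a_{j-1})+b_j+\omega_{k_j}(k_j-\hat k_j),\\G(p_j)&=R_j-T_j+p_j,\qquad G(q_j)=q_j-R_j .\end{aligned} \tag{4}$$

The companions serve to make the linear term equal to $-e$. The pair $u_1,u_2$ makes $M$ positive often enough for shrinking to be enabled.

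For $0\le t\le J$, let $\xi^t$ be the point with

$$a=a^t,\quad p=(1-p^\circ)a,\quad q=(1-q^\circ)a,\quad k=0,\quad \hat v=v,\quad u_1=u_2=1/(1+\epsilon).$$

*Table 1.* Partial derivatives at $\xi^t$. Those not listed are zero.

| Variable | Range | Derivative |
|---|---|---|
| $a_j$ | $t<j\le t+N$ | in $[-3s_j,-2.6s_j]$ |
| $a_j$ | $j>t+N$ | at least $2s_j$ |
| $k_j$ | $j=t+1$ | $-\eta s_t$ |
| $k_j$ | $j\ne t+1$ | at least $\eta s_j$ |

### 3.3. Conversion to SVM Data

The nonnegative coordinates of our problem, collected in a vector $\xi$, are

$$a_j,\quad k_j,\quad \bar p_j=p_j+p^\circ,\quad \bar q_j=q_j+q^\circ,\quad z_v=1/\delta-h_v\hat v,\quad u_1,\quad u_2.$$

Their number is $l=6J-2N+2\le C\log(1/\epsilon)$. Note that

$$G(z_v)=\delta h_v(v-\hat v)=\delta(z_v+h_vv)-1. \tag{5}$$

**Lemma 1** *Up to a constant, $F=\frac12\xi^TH\xi-e^T\xi$, where $H\succeq(\delta/2)I$ and $H_{ii}\le2K$. The derivatives at $\xi^t$ are as in Table 1. In particular, $\xi^J$ minimizes $F$ over $\xi\ge0$.*

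Put $\lambda=\delta C/2$, $\bar Q=H/\lambda$ and $\alpha=\lambda\xi$. Then $\bar Q\succeq I/C$ and $\bar Q_{ii}\le1$. Take $Q=\bar Q$ for L1-SVM and $Q=\bar Q-I/(2C)$ for L2-SVM. Choose any labels, and let $y_ix_i$ be the $i$th column of $Q^{1/2}$. Then $\|x_i\|\le1$.

We have $\nabla f(\alpha)=\nabla F(\xi)$. Hence Algorithm 1 makes the same decisions on (1) as on $\min_{\xi\ge0}F(\xi)$, as long as the bound $U$ is not reached. That bound is not reached if all coordinates of $\xi$ stay below $2/\delta$.

### 3.4. Counting the Passes

Call a point *$t$-ready* if

- all kickers are zero, and $a_j=0$ for $j>t$; and
- each of $a_j,p_j,q_j,\hat v,T_j,R_j$ is within $\zeta$ of its value at $\xi^t$.

**Lemma 2** *Run Algorithm 1 on $\min_{\xi\ge0}F(\xi)$ with any orders. For $0\le t\le J-N$, phase $t$, if it is reached, has the following properties.*

1. *All coordinates stay below $2/\delta$, and only variables $a_j$ and $k_j$ are removed.*
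2. *The phase has more than six passes, and $a_J=0$ from the end of the sixth onward.*
3. *If the phase ends, it ends with a restart at a $t$-ready point.*
4. *If $t\ge1$, the phase has at least $(S/48)\log(1/\epsilon)$ passes.*

Theorem 1 follows. The phases $0,\dots,J-N$ contain at least

$$(J-N)\frac S{48}\log(1/\epsilon)\ge cC^2\log^2(1/\epsilon)$$

passes, where $c>0$ depends only on $\delta$. This includes the case that one of them never ends. More than half of the variables are never removed. Whenever $a_J=0$, strong convexity and (2) give

$$f(\alpha)-f^*\ge\lambda\frac\delta4s_J^2\ge\frac{\delta^2C}8\sqrt\epsilon>\epsilon .$$

Since $f$ never increases, no iterate of these phases is $\epsilon$-accurate.

## 4. Implementation Issues

### 4.1. Other Thresholds and Tests

Hsieh et al. (2008) suggest scaling $\bar M$ and $\bar m$ down to shrink more aggressively. Theorem 1 holds on the same data for every scaling factor in $(0,1]$. Its proof uses only three properties of the rule:

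- Nothing is removed in the first pass of a phase.
- A removed variable is zero and has a positive gradient.
- A zero variable is removed if its gradient exceeds a positive $M$ from the preceding pass of the phase.

The proof also applies if the test additionally requires $|M|,|m|<\epsilon$.

### 4.2. Forced Restarts

The loss can be avoided by limiting the length of a phase.

**Theorem 3** *Modify Algorithm 1 so that, unless it stops, it also restarts after any pass that brings the number of visits in the current phase to $2l$ or more. Under the assumptions of Theorem 2, it stops after $O(l\Lambda)$ expected visits.*

This is the same bound on visits as Theorem 2 gives without shrinking.

## 5. Relations with Other Work

### 5.1. Rates for Coordinate Descent

Sun and Ye (2021) construct quadratics on which a cyclic order is much slower than independent sampling. Li and Sun (2026) prove that random permutations remove this gap for unconstrained smooth strongly convex problems. The slowdown in Theorem 1 has a different cause, since it occurs for all orders.

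Theorem 2 needs a one-pass estimate like that of Li and Sun, but with bound constraints. We prove one as the auxiliary Lemma 3, at the price of an additive $\log l$. Its leave-one-out step follows the stability argument of Hardt et al. (2016).

Lower bounds that release one coordinate at a time are classical (Nesterov, 2004). In those examples, later coordinates have zero gradient until they are reached. Here $\Theta(C)$ coordinates violate optimality at each restart, and it is the heuristic that handles them one by one. Our comparison arguments are the usual ones for Gauss–Seidel iterations with M-matrices (Varga, 2000).

### 5.2. Shrinking and Its Alternatives

Glasmachers and Dogan (2013) replace shrinking by adaptive selection frequencies, and they observe the largest gains at large $C$. Their frequencies are bounded below, so every variable keeps being checked. Theorem 3 uses the same principle. Safe screening (Ogawa et al., 2013; Zimmert et al., 2015) removes only variables whose optimal values are certified, so our lower bound does not apply to it. Hough and Vavasis (2025) show that the LIBLINEAR test can stop too early, whereas our result concerns a method that stops late.

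## 6. Discussion and Conclusions

The data in Theorem 1 depend on $C$ and $\epsilon$, so the theorem does not describe the limit $\epsilon\to0$ on a fixed data set. We have not optimized the constants, and $C_0$ is far above common values of $C$. The result therefore does not predict typical running times. For L1-SVM with singular $\bar Q$, we give no upper bound.

In summary, the guarantees known for dual coordinate descent cannot be extended to the method with its standard shrinking rule. For L2-SVM in the range of Corollary 1, the worst case is exactly of order $(C\log(1/\epsilon))^2$. Forced restarts recover the original bound.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

At $\xi=0$ we have $T_j=\sigma$ and $\omega_v\hat v=h_v$. By (3), (4), (5) and the definition of $h_v$, every partial derivative there equals $-1$.

The companion term is $\frac\delta2(z_v+h_vv-1/\delta)^2$. The terms containing $R_j$, $T_j$ and $\kappa$ are convex. The cross terms $-a_ja_{j+N}/4$ and $\eta k_j(3a_j-2a_{j-1})$ give off-diagonal absolute row sums of at most $1/2+5\eta=3/4$. Hence

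$$\xi^TH\xi\ge\sum_v\Big[\frac{v^2}4+\delta(z_v+h_vv)^2\Big]+\|\bar p\|^2+\|\bar q\|^2+\frac{u_1^2+u_2^2}2 .$$

Since $(z_v+h_vv)^2\ge z_v^2/2-16v^2$, we obtain $H\succeq(\delta/2)I$. The largest diagonal entry is $K+S+1\le2K$.

At $\xi^t$ we have $T_j=\sigma a_j^t$, and (3) gives $G(p_j)=G(q_j)=0$. Moreover,

$$G(a_j)=da_j^t-\tfrac14(a^t_{j-N}+a^t_{j+N})+c_j .$$

This vanishes at $t=j$ by the choice of $c_j$, and for $t>j$ by the definition of $\nu^r$. For $t<j\le t+N$, it equals $-(d-\nu^j_{j-N}/4)s_j$. For $j>t+N$, it equals $c_j\ge s_{j-N}/4-3s_j=2s_j$.

For $j\le t$, we have $G(k_j)\ge\eta(3s_j-1.2s_{j-1})\ge\eta s_j$. For $j=t+1$, the derivative is $-\eta s_t$. For $j>t+1$, it is $\eta s_{j-1}$. Finally, $\xi^J$ is feasible and satisfies the optimality conditions. ∎

### A.2. Three Observations

Sections A.2–A.7 prove Lemma 2 by induction on $t$. Passes are numbered within their phase unless stated otherwise. The bounds below keep $a_j,k_j,\bar p_j,\bar q_j$ at most 2, and we always have $z_v\le1/\delta$ and $u_i\le1$. Thus all coordinates stay below $2/\delta$.

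**(O1)** *The variables $\bar p_j,\bar q_j,z_v,u_i$ are never removed, and their updates are never clipped.* Each of them has a negative derivative when its value is zero. For $\bar p_j$ and $\bar q_j$, the reason is that their off-diagonal entries in $H$ are nonpositive. For $z_v$ it follows from (5) and $v\le2$, and for $u_i$ from $u_1,u_2\le1$. In particular, updating $z_v$ sets $\hat v=v$. Hence $\hat v\ge0$ at all times.

**(O2)** *After the first pass of the run, $|G(u_i)|\le\epsilon$, and $M>0$ in at least one of any two consecutive passes.* An update sets the error $u_i-1/(1+\epsilon)$ to $-\epsilon$ times the other error. Suppose $u_1$ is visited first. From then on its error lies in $(0,\epsilon]$, and that of $u_2$ is negative. This gives the bound on $G(u_i)$. After an update of $u_2$, the derivative $G(u_1)$ is $1-\epsilon^2$ times the error of $u_1$, so it is positive. The next visit to $u_1$ occurs in the same pass or the next one.

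Consequently, after the first pass of the run, the test can hold only if all recorded values have magnitude at most $2\epsilon$.

**(O3)** *In each pass, the later of the visits to $p_j$ and $q_j$ records the value of $p_j+q_j-T_j$ at some moment of that pass.* This quantity is $G(p_j)+G(q_j)$. The earlier visit makes one of the two derivatives zero, and $G(q_j)$ does not change between the two visits.

### A.3. Phase Zero

We claim that $Sa_j\le2$ and $\kappa\le2$ during the first six passes. Suppose this has held so far. The updates of $\bar p_j$ and $\bar q_j$ are

$$(K+S+1)\bar p_j=1+K\bar q_j+Sa_j+\gamma\sum_{i=j-N}^{j-1}k_i,\qquad (K+1)\bar q_j=1+K\bar p_j .$$

Each raises $\max(\bar p_j,\bar q_j)$ by $O(1/K)$. Thus $S\bar p_j,S\bar q_j=O(\delta)$ and $T_j\ge\sigma+Sa_j-O(\delta)$. Since $\omega_v(v-\hat v)\ge-h_v$, equation (4) gives

$$G(a_j)\ge Sa_j-1.2-O(\delta),\qquad G(k_j)\ge\kappa-1-O(\delta).$$

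An update to a positive value makes the derivative zero, so the claim is preserved.

After pass 1, every $\hat v$ is at most 2, so $\omega_v(v-\hat v)\ge-32\delta$. For any nonnegative value of the variable in question, we then have

$$G(a_j)\ge\sigma-0.2-O(\delta)\ge1,\qquad G(k_j)\ge\gamma\delta(\sigma-O(\delta))-34\delta\ge\delta .$$

Hence all $a_j$ and $k_j$ are zero after pass 2, and they keep derivatives of at least $\delta$ through pass 6.

In these passes $p_j+q_j-T_j\le-3/2$, so by (O3) each pass records a value of at most $-3/2$. Pass 1 also records $-1$ at its first visit, and (O2) applies to the later passes. The test therefore fails in all six.

After pass 3, every $G(z_v)$ is zero. One of $G(p_j),G(q_j)$ is zero, and their sum is negative. Thus $M\le\epsilon<\delta$ in passes 4 and 5, and $M>0$ in one of them by (O2). All $a_j$ and $k_j$ are therefore removed by the end of pass 6.

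### A.4. The First Six Passes of Phase $t\ge1$

The phase starts at a $(t-1)$-ready point. Put $s=s_t$. Let $\Delta$ denote the difference between a current value and its value at $\xi^{t-1}$, and let $g_j$ be $G(a_j)$ at $\xi^{t-1}$. Call the variables $k_j$ with $j\ne t$ and $a_j$ with $j\ge t+N$ *idle*.

We prove the following by induction over the updates of the first six passes:

$$\text{idle variables are zero, and}\quad |\Delta a_j|,|\Delta p_j|,|\Delta q_j|,|\Delta\hat v|,|\Delta T_j|,|\Delta R_j|,\ k_t\le10s. \tag{6}$$

*Slow variables.* Under (6), every $p_j$, $q_j$ and non-idle $a_j$ has derivative $O(s)$. An update moves $p_j$ or $q_j$ by $O(s/K)$, and it moves $a_j$ by $O(s/S)$. Each variable is updated at most six times. Therefore, including the current update,

$$\Delta a_j,\Delta p_j,\Delta q_j,\Delta\hat a_j=O(\delta s),\quad\text{and }Sp_j,Sq_j\text{ have moved by }O(\delta s). \tag{7}$$

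For $j\ge t$, readiness gives $|p_j|\le\zeta/S$ and $|q_j|\le2\zeta/S$ at the start. So $Sp_j,Sq_j=O(\delta s)$ for these $j$.

*The kicker.* By (4), (6) and (7), we have $G(k_t)=2k_t-\eta s_{t-1}+O(\delta s)$. The corresponding diagonal entry of $H$ is $2+O(\delta)$. Hence each update gives

$$k_t=\eta s_{t-1}/2+O(\delta s),\qquad \gamma k_t=5s_{t-1}+O(\delta s). \tag{8}$$

*Indices $t<j<t+N$.* Here $\Delta T_j=Sa_j+\gamma k_t+O(\delta s)$ and $G(a_j)=\Delta T_j+g_j+O(\delta s)$. An update gives

$$Sa_j=\max\big(0,-g_j-\gamma k_t+O(\delta s)\big).$$

Since $-g_j\le3s$, we have $-O(\delta s)\le\Delta T_j\le9s$. By (8), after pass 2 each such $a_j$ is zero and has $G(a_j)\ge s$. For the index $t+N$, we simply have $\Delta T_{t+N}=\gamma k_t+O(\delta s)$.

*Indices $j\le t$.* Here $T_j$ does not involve $k_t$. An unclipped update of $a_j$ gives

$$\Delta T_j=-g_j-\eta(3k_j-2k_{j+1})+O(\delta s). \tag{9}$$

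Apart from the error term, this is $0$ for $j<t-1$ and $2\eta k_t$ for $j=t-1$. For $j=t$ it lies in $[2.5s,3s]$. The update is indeed unclipped, because $a_j\ge s_j-O(\delta s)>0$ for $j<t$, and $Sa_t=\Delta T_t+O(\delta s)>0$. Between updates of $a_j$, the quantity $T_j$ moves by $O(\delta s)$.

*The quantities $R_j$.* An update of $p_j$ gives $\Delta R_j=\Delta T_j-\Delta p_j$, and an update of $q_j$ gives $\Delta R_j=\Delta q_j$. No other update changes $R_j$.

*Idle variables.* Those with index at most $t+N$ have derivatives of at least $s/400-O(\delta s)\ge s/500$, by Table 1 and the bounds above. For $j>t+N$, the pair updates are $p_j=Kq_j/(K+S+1)$ and $q_j=Kp_j/(K+1)$. They keep $|p_j|,|q_j|\le2\zeta/S$, so $|T_j|\le2\zeta$. Thus

$$G(k_j)\ge\eta s_j-O(\zeta)>0,\qquad G(a_j)\ge2s_j-\tfrac14a_{j-N}-O(\zeta)>0\qquad(j>t+N). \tag{10}$$

For the last inequality, note that $a_{j-N}=O(\delta s)$ can be nonzero only if $j<t+2N$, and then $s_j\ge s/400$. Idle variables therefore stay zero. This completes the induction for (6).

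*The test fails.* In pass 1, the visit to $a_t$ records a value of at most $-2s$. In passes 2 to 6, the later visit to $p_t,q_t$ does so, by (9) and (O3). By (O2), the test fails in all six passes.

*Removal.* From the end of pass 2 through pass 6, equations (8) and (9) give $\Delta T_j=\theta_j+O(\delta s)$, where $\theta_j\ge0$ does not depend on time. After pass 3, each $\Delta R_j$ is therefore within $O(\delta s)$ of $0$ or of $\theta_j$. Hence

$$G(p_j)=\Delta R_j-\Delta T_j+\Delta p_j\le O(\delta s),\qquad G(q_j)=\Delta q_j-\Delta R_j\le O(\delta s).$$

The derivatives of $a_1,\dots,a_t$, $k_t$, $z_v$ and $u_i$ are $O(\delta s)$, by (9), (8), (5) and (O2). All other variables are zero, so their projected gradients are nonpositive.

Thus $M\le O(\delta s)<s/500$ in passes 4 and 5, and $M>0$ in one of them. By the end of pass 6, the algorithm has removed

$$a_j\ \ (t<j\le t+N)\qquad\text{and}\qquad k_j\ \ (j\le t+N,\ j\ne t). \tag{11}$$

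### A.5. The Rest of the Phase

The variables in (11) are now fixed at zero. The argument for (10) still applies, so all idle variables stay zero for the whole phase. We show that $a_1,\dots,a_t$ stay positive and hence are not removed.

Throughout the phase, the unclipped updates for $j\le t$ are

$$\begin{aligned}(S+1+\omega_{a_j})\Delta a_j&=S\Delta p_j+\omega_{a_j}\Delta\hat a_j+\tfrac14(\Delta a_{j-N}+\Delta a_{j+N})+\rho_j,\\(K+S+1)\Delta p_j&=K\Delta q_j+S\Delta a_j,\\(K+1)\Delta q_j&=K\Delta p_j,\qquad\Delta\hat a_j=\Delta a_j,\end{aligned} \tag{12}$$

where $\rho_t=-g_t-3\eta k_t$, $\rho_{t-1}=2\eta k_t$, and the other $\rho_j$ are zero. We maintain the following bounds together:

- (a) $-\zeta\le\Delta a_j,\Delta p_j,\Delta q_j,\Delta\hat a_j\le6s$ for $j\le t$;
- (b) $p_t,q_t\ge-2\zeta/S$;
- (c) $k_t,\hat k_t\le s$;
- (d) $|p_j|,|q_j|\le\gamma s/S$ for $t<j\le t+N$.

They hold at the start of the phase. Section A.4 gives (c) and (d) through pass 6, and it gives $0\le a_j\le O(\delta s)$ for $j>t$.

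By (c), we have $0\le\rho_j\le3s$ and $\rho_t\ge2s$. So (12) preserves (a). In particular, $a_j\ge s_j-\zeta>0$ for $j<t$. Since $a_t\ge0$, the updates of $p_t$ and $q_t$ preserve (b). An update of $a_t$ then gives

$$(S+1+\omega_{a_t})a_t\ge-2\zeta-\zeta/4+2s>0 .$$

Thus no update in (12) is clipped.

After pass 6, the updates for $t<j\le t+N$ are $(K+S+1)p_j=Kq_j+\gamma k_t$ and $(K+1)q_j=Kp_j$. They preserve (d), so $|T_j|\le2\gamma s$ for these $j$. By (4), an update of $k_t$ gives

$$2k_t\le\eta s_{t-1}+2\eta\cdot6s+O(\delta s)<s,$$

which preserves (c).

### A.6. The End of a Phase

Let $t\ge0$, and suppose the test holds in a pass after the sixth. Some variables have been removed, so the algorithm restarts. We show that the final point is $t$-ready.

By (O2), coordinate $i$ moves by at most $2\epsilon/H_{ii}$ in this pass. At most one kicker moves. The diagonal entries of $H$ are at least $K$ for $\bar p_j,\bar q_j$, at least $S$ for $a_j$, at least 1 for $k_j,u_i$, and equal to $\delta$ for $z_v$. The nonzero off-diagonal entries have the following magnitudes:

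- $K$ between $\bar p_j$ and $\bar q_j$, and $S$ between $a_j$ and $\bar p_j$;
- $\delta h_v$ between $v$ and $z_v$, $1/4$ between $a_j$ and $a_{j+N}$, and $\epsilon$ between $u_1$ and $u_2$;
- $O(1)$ between two kickers, and $O(1)$ between a kicker and each of at most $2N+2$ variables $a_j,\bar p_j$.

Hence the updates that follow a visit change the derivative of the visited variable by $O(\epsilon)$ in total. At the end of the pass, every positive variable therefore has derivative $O(\epsilon)$.

By (5), we get $\hat v=v+O(\epsilon/\delta)$ and $\omega_v(v-\hat v)=O(\epsilon)$. By (3), the row sums of $B^{-1}$ are at most $3/S$. So whenever the kickers appearing in $T_j$ are all zero,

$$p_j=(1-p^\circ)a_j+O(\epsilon/S),\quad q_j=(1-q^\circ)a_j+O(\epsilon/S),\quad T_j=\sigma a_j+O(\epsilon),\quad R_j=q_j+O(\epsilon). \tag{13}$$

For $t=0$, this proves readiness.

For $t\ge1$, equation (13) applies to all $j\le t$. Put $D_j=a_j-a^t_j$, which is zero for $j>t$. From $G(a_j)=O(\epsilon)$ we obtain

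$$dD_j-\tfrac14(D_{j-N}+D_{j+N})=-\eta(3k_j-2k_{j+1})+O(\epsilon)\qquad(j\le t).$$

Since $d-1/2\ge2.4$, it follows that $\max_j|D_j|\le k_t/16+O(\epsilon)$. Table 1 at $\xi^t$ and the bound $|T_j|\le2\gamma s$ from Section A.5 now give

$$G(k_t)\ge\eta s+2k_t-5\eta\max_j|D_j|-O(\delta s)\ge s/40 .$$

A positive variable has derivative $O(\epsilon)$, so $k_t=0$. Then $D_j=O(\epsilon)$, and (13) holds for every $j$. All errors are $O(\epsilon/\delta)\le\zeta$, so the point is $t$-ready.

### A.7. The Length of a Phase

Let $t\ge1$, and consider the variables $a_j,p_j,q_j,\hat a_j$ with $j\le t$ and $j\equiv t\bmod N$. For each of them, define its *deficit* as its value at $\xi^t$, minus its current value, plus $\zeta$. At the start of the phase all deficits are nonnegative. Those of $a_t,p_t,q_t$ are at least $s/2$.

These variables have zero derivative at $\xi^t$. Throughout the phase $a_{t+N}=0$. The only nonzero kicker in their update equations is $k_t$, and it lowers $a_t$. After division by the coefficient on the left, the weights in (12) are nonnegative and sum to at most one. Hence each new deficit is at least the corresponding weighted sum of the deficits in this group.

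All deficits therefore stay nonnegative. In an update of $a_t$, $p_t$ or $q_t$, the weight on these three variables is at least $S/(S+2)$. After $r$ passes, their deficits are thus at least

$$\frac s2\Big(1+\frac2S\Big)^{-3r}\ge\frac s2\exp(-6r/S).$$

At a $t$-ready point they are at most $2\zeta$. By (2), the phase can end only when

$$r\ge\frac S6\log\frac{s}{4\zeta}\ge\frac S6\log\frac{\epsilon^{-1/4}}4\ge\frac S{48}\log(1/\epsilon).$$

This completes the proof of Lemma 2. ∎

## Appendix B. Proofs of Theorems 2 and 3

A *sub-problem* is (1) with some variables fixed. Its *gap* at a point is the objective value minus its optimal value.

**Lemma 3** *Under the assumptions of Theorem 2, one uniformly permuted pass on any sub-problem multiplies the gap by at most $1-1/\tau$ in expectation, where $\tau=80C+8\log_2(2l)$.*

*Proof.* The notation in this proof is local. Let the sub-problem have $n\ge1$ variables. Rescale them so that the Hessian is $V^TV$, where $V$ has unit columns $v_i$. Then $V^TV\succeq\mu I$ with $\mu=1/(4C)$. With $w=V\alpha$, the $i$th derivative has the form $g_i(w)=v_i^Tw-b_i$.

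Fix the starting point $\alpha^0$, and let $I_i$ be the interval of feasible steps for coordinate $i$ at that point. Define

$$\phi_i(w)=\max_{d\in I_i}\big(-d\,g_i(w)-d^2/2\big),$$

and let $d_i(w)$ be the maximizer. Since $0\in I_i$, we have $d_i(w)^2\le2\phi_i(w)$. As a function of $g_i$, the quantity $\phi_i$ has derivative $-d_i$, which is 1-Lipschitz. Therefore

$$\phi_i(w')\le2\phi_i(w)+\|w'-w\|^2. \tag{14}$$

The map $w\mapsto w+d_i(w)v_i$ is nonexpansive. It has slope 0 or 1 along $v_i$ and is the identity in the orthogonal directions.

Each coordinate is visited once, so a pass applies these maps in the order $\pi$. Let $w^0,\dots,w^n$ be the iterates and $\beta_1,\dots,\beta_n$ the steps. Step $t$ lowers $f$ by $\phi_{\pi(t)}(w^{t-1})\ge\beta_t^2/2$. Let $\ell_t$ be the expectation of this decrease. Put $\ell_{n+1}=0$ and $D=\sum_t\ell_t$.

For $r\le t$, let $\tilde w$ be the result of the first $t$ maps with the $r$th omitted. Then $\|w^t-\tilde w\|\le|\beta_r|$, and $(\pi(r),\tilde w)$ has the same law as $(\pi(t),w^{t-1})$. Applying (14) to the visited coordinates gives

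$$E\sum_i\phi_i(w^t)\le(n-t)\ell_{t+1}+2t\ell_t+2D .$$

The right side averages to at most $5D$ over $t=1,\dots,n$. Fix a $t$ with

$$E\sum_i\phi_i(w^t)\le5D. \tag{15}$$

Next we bound $\|w^t-w^0\|$. Between times $r<r'$, the objective falls by at least $\frac12\sum_{j=r+1}^{r'}\beta_j^2$. Expanding it at time $r$ gives

$$\tfrac12\|w^{r'}-w^r\|^2\le\sum_{j=r+1}^{r'}\big(-\beta_jg_{\pi(j)}(w^r)-\beta_j^2/2\big)\le\sum_{j=r+1}^{r'}\phi_{\pi(j)}(w^r).$$

Hence $E\|w^{r'}-w^r\|^2\le2(r'-r)\ell_{r+1}$.

Suppose $t\ge2$, and put $L=\lfloor\log_2t\rfloor$. For $0\le i<L$, let $r_i+1$ minimize $\ell_j$ over $2^i\le j<2^{i+1}$, and let $D_i$ be the sum of these $\ell_j$. Then $r_0=0$. With $r_L=t$, we have $E\|w^{r_{i+1}}-w^{r_i}\|^2\le8D_i$. The Cauchy–Schwarz inequality gives

$$E\|w^t-w^0\|^2\le8D\log_2(2n), \tag{16}$$

which also holds for $t=1$.

Finally, let $\Gamma$ be the gap at $\alpha^0$, and let $d^*$ be the vector from $\alpha^0$ to the optimum. Then $\mu\|d^*\|^2/2\le\Gamma$, and for every $w$,

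$$-\sum_id_i^*g_i(w)=\Gamma+\tfrac12\|Vd^*\|^2-(Vd^*)^T(w-w^0)\ge\Gamma-\tfrac12\|w-w^0\|^2 .$$

Using the feasible steps $\mu d_i^*/2$ in the definition of $\phi_i$, we obtain

$$\sum_i\phi_i(w)\ge\frac\mu4\big(\Gamma-\|w-w^0\|^2\big).$$

Take $w=w^t$ and apply (15) and (16). This gives $\Gamma\le(20/\mu+8\log_2(2n))D\le\tau D$. ∎

*Proof of Theorems 2 and 3.* The update of a variable that is being removed would leave it unchanged. So each pass is an ordinary pass on the sub-problem defined by $A$ at its start. Removals cannot increase the gap of the current sub-problem. All gaps are at most $f(0)-f^*\le Cl$.

Call a gap *small* if it is below $\epsilon^2/64$. Suppose the gap $\Gamma$ of some sub-problem is small. All later iterates in that sub-problem are within $\sqrt{2\Gamma}$ of its optimum in the $\bar Q$-norm. As $\bar Q_{ii}\le2$, each partial derivative then varies by at most $4\sqrt\Gamma<\epsilon/2$. A visit leaves the projected gradient of its variable at zero, so the next visit to that variable sees a magnitude below $\epsilon/2$. This has two consequences.

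- If the gap of the current sub-problem is small at the start of a pass, the phase ends within two passes.
- If the gap of (1) is small at the start of a phase, the algorithm stops no later than the first pass of the next phase.

By Lemma 3 and Markov's inequality, the probability that a phase is still running after $r$ passes with a gap that is not small is at most

$$\min\big(1,\ 64Cl\epsilon^{-2}(1-1/\tau)^r\big).$$

These numbers sum to $O(\Lambda)$. Thus, conditionally on the past, each phase has $O(\Lambda)$ expected passes.

The first pass of every phase is a full pass on (1), and $f$ never increases. The same calculation therefore bounds the expected number of phases by $O(\Lambda)$. Summing the conditional bounds over the phases proves part 2 of Theorem 2.

For part 1, regard every pass as a phase, and note that a small gap implies $\epsilon$-accuracy. For Theorem 3, the bound on the number of phases is unchanged, and each phase has at most $3l$ visits. ∎
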